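# Multilevel regularized splitting for stabilized saddle-point problems with convolution blocks and arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted regularized deconvolution gives a stabilized saddle-point problem with a diagonal (1,1)-block. For periodic or free boundaries, in any fixed dimension $d$, we construct a splitting iteration with convergence factor at most $2/3$ for all positive weights and all patterns of missing data. In exact arithmetic, and up to factors polylogarithmic in the size and the conditioning, its cost is bounded by a count of the frequency cubes on which the regularized symbol oscillates. The cost is nearly linear for all isotropic Gaussian blurs and their scale mixtures, uniformly in the width, and for almost every fixed stencil when $d\le3$. In three dimensions the symbol may have simple zeros along curves. Surfaces of zeros are an obstacle: a nearly linear solver for the $2\times2\times2$ averaging blur would solve every polynomially bounded, polynomially conditioned integer system with $s$ nonzeros in about $s^{3/2}$ operations.

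*Keywords:* stabilized saddle-point problem; weighted Toeplitz least squares; regularization matrix; preconditioning; decay of inverses; computational complexity.

## 1. Introduction

We study linear systems of the form

$$Ax\equiv\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}\equiv b,\qquad E=PK.\tag{1.1}$$

The vector $z$ lives on the grid $\Gamma=(\mathbb Z/n\mathbb Z)^d$ of $N=n^d$ pixels, where $d$ is fixed and $n\ge4$ is a power of two. The matrices $K$ and $C$ are $d$-level circulants, with $C$ Hermitian. The matrix $P$ restricts a vector to an arbitrary set $X\subset\Gamma$ of observed pixels, and $B$ is diagonal. We fix $\kappa\ge2$ such that

$$\kappa^{-1}I\le B\le\kappa I,\qquad\kappa^{-1}I\le C\le\kappa I,\qquad\|K\|\le\kappa,\tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm.

When $C=\beta I$ and $g=0$, the vector $z$ minimizes $\|B^{-1/2}(f-Ez)\|^2+\beta\|z\|^2$. Taking $X=\Gamma$ gives periodic boundary conditions. For a finite stencil and a box $X$ with a sufficient margin, $E$ is a rectangular multilevel Toeplitz matrix, apart from zero columns. This is the free-boundary model (Almeida & Figueiredo, 2013). Zero boundary conditions, which also delete columns of $K$, are not covered.

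Benzi & Ng (2006) treated weighted Toeplitz least-squares problems in saddle-point form, using in particular the Hermitian and skew-Hermitian splitting (HSS) preconditioner of Benzi & Golub (2004). Bai (2018) extended the regularized HSS (RHSS) method of Bai & Benzi (2017) to stabilized problems. Its advantage over block preconditioners is largest in his Example 4.3, a one-dimensional Gaussian deblurring problem with widely ranging but slowly varying weights. There, inexact RHSS preconditioning takes between 17 and 46 steps, while block-diagonal preconditioning takes up to 3776. The accompanying theory gives convergence and a limiting spectrum, but no bound on the work. This raises the question addressed here: for which blurs can (1.1) be solved in nearly linear time, whatever the weights?

Some partial answers are known. In one dimension, the band preconditioners of Chan & Ng (1993) handle a fixed symbol with a zero of even order together with an added non-negative diagonal. In higher dimensions, applying such a preconditioner is a problem of the original kind. Ng & Pan (2010, 2014) developed circulant-based and splitting preconditioners for weighted problems. For fixed stencils, nested dissection is insensitive to the weights, but with classical elimination it costs $O(N^{3/2})$ for $d=2$ and $O(N^2)$ for $d=3$ (George, 1973; Lipton *et al.*, 1979). The nearly linear methods of Owhadi (2017) and Schäfer *et al.* (2021) concern elliptic operators of fixed order and their Green's matrices. None of these results gives nearly linear cost with arbitrary weights for Gaussians of unbounded width in $d\ge2$, or for symbols vanishing on curves.

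We give one method for all systems (1.1)–(1.2) and bound its cost in terms of the symbol (Theorem 3.1). Write $\tilde O$ for a bound that omits a power of $\log(N\kappa)$. For $C=\beta I$, a relative residual $\varepsilon$ is reached in $\tilde O(N\log(2/\varepsilon))$ operations, for all $B$ and $X$, in the following cases:

- the blur is a scale mixture of isotropic Gaussians, in any fixed dimension and with no restriction on the widths;
- $d\le3$ and the blur is a fixed stencil outside a set of measure zero, the constant depending on the stencil. The support of the stencil must contain $0$ and the unit vectors.

The second case includes three-dimensional symbols that vanish on curves. Theorem 4.4 shows that it cannot be extended to all symbols vanishing on surfaces unless general sparse systems can be solved much faster than is now known.

We count exact arithmetic operations, with comparisons and elementary functions at unit cost. The omitted logarithmic powers are large. Our results concern complexity, and we make no claim about practical speed or rounding errors.

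Several ingredients are borrowed. Adding a Hermitian regularization matrix to a splitting is the idea behind RHSS. Our decay estimate is a form of the argument of Combes & Thomas (1973). Storing an operator scale by scale goes back to Beylkin *et al.* (1991), and recovering a sparse matrix by probing to Curtis *et al.* (1974). Working in shrinking neighbourhoods of the zeros of a symbol is familiar from renormalization near a Fermi surface (Feldman *et al.*, 1992). The hardness result follows the programme of Kyng & Zhang (2017), and its cycle construction is akin to the encoding of equations by two-dimensional complexes in Ding *et al.* (2022). The new step is to smooth the *logarithm* of the symbol adaptively, which makes every intermediate inverse compressible uniformly in the weights.

Section 2 describes the method, and Section 3 proves its convergence and cost bounds. Section 4 treats particular blurs and the hardness result. Section 5 contains concluding remarks.

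## 2. The multilevel regularized splitting iteration method

Let $|x|$ denote the periodic maximum-norm distance from $x\in\Gamma$ to $0$. Frequencies are also indexed by $\Gamma$. The circulant $\mathcal C(t)$ with symbol $t:\Gamma\to\mathbb C$ has entries

$$\mathcal C(t)(x,x')=N^{-1}\sum_{k\in\Gamma}t(k)e^{2\pi\mathrm ik\cdot(x-x')/n}.$$

Let $\hat K$ and $\hat C$ be the symbols of $K$ and $C$. Eliminating $z$ from (1.1) gives $Hy=f-EC^{-1}g$, where

$$H=B_0+P\,\mathcal C(\tau)P^*,\qquad B_0=B-\kappa^{-1}I\ge0,\qquad\tau=\kappa^{-1}+|\hat K|^2/\hat C.\tag{2.1}$$

Put $\theta=\log\tau$ and $U=4\log\kappa$. Then $|\theta|\le U$ by (1.2).

**Rough cubes.** Set $L=\log_2n-1$, $\ell_j=2^{j+1}$ and $h_j=n/\ell_j$ for $0\le j\le L$. At level $j$, partition the frequencies into dyadic cubes of side $h_j$. Let $3Q$ be the union of a cube $Q$ and its neighbours. Call $Q$ *rough* if

$$\max_{3Q}\tau>2\min_{3Q}\tau.$$

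All $2^d$ cubes of level $0$ also count as rough. Let $\nu_j$ be the number of rough cubes at level $j$, and $S_j$ their union. The parent of a rough cube is rough, so $S_{j+1}\subset S_j$ and $\nu_{j+1}\le2^d\nu_j$. Our cost bounds use

$$\mathcal W_\gamma=\max_{0\le j\le L}h_j^d\,\nu_j^\gamma,\qquad\gamma\ge1.\tag{2.2}$$

This number is at least $N$. For given $\kappa$ it depends on neither $B$ nor $X$.

**Regularized symbols.** Let $r$ be a positive integer, to be fixed in Theorem 3.1. Take the $r$-fold convolution power of the uniform distribution on the integers of modulus at most $h_j/(2r)$, and let $\rho_j$ be the product of $d$ copies of it. Then $\rho_j$ is supported in $|k|\le h_j/2$, and $\rho_L$ is the unit mass at $0$. The uniform distribution has at least $h_j/(2r)$ atoms, so its Fourier transform at $x\neq0$ has modulus at most $r\ell_j/|x|$. Hence

$$\Big|\sum_k\rho_j(k)e^{2\pi\mathrm ik\cdot x/n}\Big|\le2^{-r}\qquad\text{for }|x|\ge2r\ell_j.\tag{2.3}$$

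Let $\psi_j$ be the convolution of $\rho_j$ with the indicator of $\{k:\operatorname{dist}(k,S_j)\le h_j/2\}$. It takes values in $[0,1]$, equals $1$ on $S_j$, and vanishes at distance greater than $h_j$ from $S_j$. Define

$$u_0=0,\qquad u_{j+1}=(1-\psi_j)u_j+\psi_j\,(\rho_{j+1}*\theta),\qquad0\le j<L.\tag{2.4}$$

Clearly $|u_j|\le U$. Put $\sigma=\lceil6U\rceil$ and $J=\sigma L$, and interpolate:

$$w_{j\sigma+s}=u_j+\frac s\sigma(u_{j+1}-u_j),\qquad0\le s\le\sigma.$$

Then $|w_{i+1}-w_i|\le1/3$. Set

$$T_i=\mathcal C(e^{w_i}),\qquad\Delta_i=T_i-T_{i+1},\qquad H_i=B_0+PT_iP^*,\qquad R_i=P^*H_i^{-1}P.$$

The Hermitian matrix $T_i-T_J$ acts as a regularization matrix. It is removed gradually through the splittings $H_{i+1}=H_i-P\Delta_iP^*$, starting from the diagonal matrix $H_0$.

**Restriction in frequency.** At a stage $i<J$ we write $j=\lfloor i/\sigma\rfloor$, $h=h_j$ and $\ell=\ell_j$. Define

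$$\Omega_i=\{k:\operatorname{dist}(k,S_j)\le2(J-i)h\},\qquad\Pi_i=\mathcal C(1_{\Omega_i}).$$

The sets $\Omega_i$ decrease, $\Pi_0=I$, and $\Delta_i=\Pi_i\Delta_i\Pi_i$. A stage with $S_j=\emptyset$ requires no work. Put

$$M_i=\Pi_iR_i\Pi_i,\qquad F_i=(I-M_i\Delta_i)^{-1}.$$

The inverse exists by (3.3) below.

For a dyadic cube $Q$ of side $h$, let $Q^+$ be the concentric cube of side $2h$, and let $G_Q=\mathcal C(\rho_j*1_Q)$. The symbol of $G_Q$ is supported in $Q^+$, and $\sum_QG_Q=I$. Let $\mathcal Q_i$ consist of those $Q$ for which $Q^+$ meets $\Omega_i$. By the definition of $\Omega_i$,

$$Q^+\subset\Omega_{i-1}\qquad(Q\in\mathcal Q_i,\ i\ge1).\tag{2.5}$$

Let $\Gamma_j=(\ell/2)\Gamma$, a spatial grid of $(2h)^d$ points. Let $V_Q$ have the columns $(\ell/2)^{d/2}\mathcal C(1_{Q^+})e_x$, $x\in\Gamma_j$, where $e_x$ is a coordinate vector. In Fourier coordinates on $Q^+$, the matrix $V_Q$ is a unitary discrete Fourier transform. Thus $V_QV_Q^*=\mathcal C(1_{Q^+})$, and

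$$M_i=\Pi_i\sum_{Q,Q'\in\mathcal Q_i}V_QZ_{QQ'}V_{Q'}^*\,\Pi_i,\qquad Z_{QQ'}=V_Q^*G_QR_iG_{Q'}V_{Q'}.\tag{2.6}$$

The entries of these blocks are

$$Z_{QQ'}(x,x')=(\ell/2)^d(G_QR_iG_{Q'})(x,x'),\qquad x,x'\in\Gamma_j.\tag{2.7}$$

We retain only the entries with $|x-x'|<\varrho$, where $\varrho=68Ur^2\ell$.

**The set-up procedure.** Put $\tilde M_0=R_0$. Whenever $\tilde M_i$ is available, $\tilde F_i$ denotes the operator $\sum_{m=0}^{r-1}(\tilde M_i\Delta_i)^m$. For $i=1,\dots,J-1$:

(i) Let $\lambda$ be the smaller of $n$ and the least power of two that is at least $2\varrho$. Divide $\Gamma_j$ into residue classes modulo $\lambda$. Each class has at most one point at distance less than $\varrho$ from any given point.

(ii) For each $Q'\in\mathcal Q_i$ and each class $\mathcal K$, compute $p=\tilde F_{i-1}\tilde M_{i-1}G_{Q'}V_{Q'}1_{\mathcal K}$. For $Q\in\mathcal Q_i$, $x\in\Gamma_j$ and $x'\in\mathcal K$, set

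$$\tilde Z_{QQ'}(x,x')=\begin{cases}(V_Q^*G_Qp)(x),&|x-x'|<\varrho,\\0,&\text{otherwise.}\end{cases}$$

(iii) Define $\tilde M_i$ by (2.6) with $\tilde Z$ in place of $Z$, and keep it in this factored form.

**The cycle.** For $c\in\mathbb C^N$, set $v_0=\tilde M_0c$ and $s_J=0$, and compute

$$\begin{aligned}&v_{i+1}=\Pi_{i+1}\tilde F_iv_i,&&i=0,\dots,J-2,\\&y_i=\tilde F_i(v_i+\tilde M_is_{i+1}),\quad s_i=s_{i+1}+\Delta_iy_i,&&i=J-1,\dots,0.\end{aligned}\tag{2.8}$$

Write $\tilde Rc=y_0$ and $\Phi=\frac45P\tilde RP^*$.

**The multilevel regularized splitting (MRS) iteration method.** Starting from $y^{(0)}=0$, compute

$$y^{(k+1)}=y^{(k)}+\Phi\big(f-EC^{-1}g-Hy^{(k)}\big),\qquad z^{(k)}=C^{-1}(g+E^*y^{(k)}).$$

The associated *MRS preconditioner* maps a residual $(r_a,r_b)$ to the pair

$$w_a=\Phi(r_a-EC^{-1}r_b),\qquad w_b=C^{-1}(r_b+E^*w_a).$$

## 3. Convergence and preconditioning properties

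Fix $\omega\in(2,3]$ such that two matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. The classical value $\omega=3$ suffices for Examples 4.2 and 4.3. Implicit constants in this section depend only on $d$ and $\omega$.

**THEOREM 3.1** Assume (1.2), and take $r=\lceil c_dJ\log(N\kappa)\rceil$ with a sufficiently large constant $c_d$. Then, for every $X$ and every diagonal $B$:

(a) $\|I-\Phi H\|_H\le2/3$ in the energy norm of $H$, and
$$\|b-Ax^{(k)}\|\le2\kappa^4(2/3)^k\|b\|;$$

(b) all eigenvalues of the MRS-preconditioned matrix lie in the disc of radius $2/3$ about $1$;

(c) the set-up costs $\tilde O(\mathcal W_\omega)$ operations, and each iteration or application of the preconditioner costs $\tilde O(\mathcal W_2)$.

The general decay estimate for inverses of band matrices has a decay length proportional to the square root of the condition number (Demko *et al.*, 1984). We need instead a length controlled by the logarithm of the symbol. Below, a trigonometric polynomial $v$ on $\mathbb R^d$ defines a symbol through its values at the points $2\pi k/n$. Its degree is the largest degree in any one variable.

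**LEMMA 3.2** Let $v$ be a real trigonometric polynomial of degree at most $D$, with $|v|\le V$ at the grid points, where $D,V\ge1$. For any diagonal $B_0\ge0$ and any $X$, put $R=P^*(B_0+P\mathcal C(e^v)P^*)^{-1}P$. If $r\ge d$ and $|x-x'|\ge4VDr$, then

$$|R(x,x')|\le4e^{2V+2-r}.$$

*Proof.* The existence of such a pair $x,x'$ forces $n\ge8VDr\ge2\pi dD$. Every point of $\mathbb R^d$ is within $\pi/n$ of a grid point in each coordinate. Bernstein's inequality therefore gives $\|v\|_\infty\le V+(\pi dD/n)\|v\|_\infty$, so $\|v\|_\infty\le2V$.

We may assume that $|x-x'|$ is attained in the first coordinate. Put $\eta=1/(4VD)$. For real $\xi$ and $|t|\le\eta$, Taylor's series and Bernstein's inequality give

$$|v(\xi+\mathrm ite_1)-v(\xi)|\le2V(e^{D\eta}-1)\le1.$$

Consequently, for $|\operatorname{Im}\zeta|\le\eta$,

$$\operatorname{Re}e^{v(\xi+\zeta e_1)}\ge e^{-2V-1}\cos1\ge e^{-2V-2}.$$

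Let $T(\zeta)$ be the circulant with symbol $e^{v(\cdot+\zeta e_1)}$. The Hermitian part of $B_0+PT(\zeta)P^*$ is at least $e^{-2V-2}I$. Hence

$$R(\zeta)=P^*(B_0+PT(\zeta)P^*)^{-1}P$$

is analytic and $2\pi$-periodic in the strip, with norm at most $e^{2V+2}$. The Fourier coefficients of its $(x,x')$ entry thus satisfy $|a_m|\le e^{2V+2-\eta|m|}$.

For $\zeta\in(2\pi/n)\mathbb Z$, the matrix $T(\zeta)$ is obtained from $T(0)$ by conjugation with $\operatorname{diag}(e^{\mathrm i\zeta x_1})$. This conjugation commutes with restriction to $X$ and leaves $B_0$ unchanged. At these points, therefore,

$$R(\zeta)(x,x')=e^{-\mathrm i\zeta(x_1-x_1')}R(x,x').$$

Discrete Fourier inversion gives $R(x,x')=\sum_{m\equiv x_1'-x_1\ (\mathrm{mod}\ n)}a_m$. It follows that

$$|R(x,x')|\le\frac{2e^{2V+2-\eta|x-x'|}}{1-e^{-\eta n}}\le4e^{2V+2-r}.\qquad\square$$

**LEMMA 3.3** We have $|w_J-\theta|\le\log2$. Moreover, suppose that $\epsilon_0:=5LUN2^{-r}\le1$. Then each $w_i$, $i<J$, differs on the grid by at most $\epsilon_0$ from a real trigonometric polynomial of degree at most $8r\ell_j$, where $j=\lfloor i/\sigma\rfloor$.

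*Proof.* We claim that $|u_j-\theta|\le\log2$ outside $S_j$. This is vacuous for $j=0$. If $k\notin S_{j+1}$, then $|(\rho_{j+1}*\theta)(k)-\theta(k)|\le\log2$ by the definition of roughness. If also $\psi_j(k)<1$, then $k\notin S_j$, and the inductive hypothesis applies to $u_j(k)$. The convex combination (2.4) proves the claim. In the last step $\rho_L*\theta=\theta$, so the argument applies to every $k$. This proves the first assertion, since $w_J=u_L$.

Put $\gamma=N2^{-r}$. Truncate the discrete Fourier expansions of $\psi_j$ and $\theta_{j+1}:=\rho_{j+1}*\theta$, and take real parts. By (2.3), this gives polynomials $\tilde\psi_j$ and $\tilde\theta_{j+1}$ of degrees at most $2r\ell_j$ and $4r\ell_j$, with errors at most $\gamma$ and $U\gamma$.

Define $\tilde u_j$ by (2.4) with these replacements. Induction shows that its degree is at most $4r\ell_j$. Also,

$$\tilde u_{j+1}-u_{j+1}=(1-\psi_j)(\tilde u_j-u_j)+\psi_j(\tilde\theta_{j+1}-\theta_{j+1})+(\tilde\psi_j-\psi_j)(\tilde\theta_{j+1}-\tilde u_j).$$

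As long as the error is at most $1$, it grows by at most $5U\gamma$ per level. It therefore never exceeds $\epsilon_0$. Finally, $w_i$ is a convex combination of $u_j$ and $u_{j+1}$. □

*Proof of Theorem 3.1.* We first check the exact recursion, then bound the errors, and finally count operations.

*The exact recursion.* For any stages $i$ and $m$, the resolvent identity gives

$$R_m=R_i+R_i(T_i-T_m)R_m.\tag{3.1}$$

Since $B_0\ge0$ and $T_i^{1/2}P^*(PT_iP^*)^{-1}PT_i^{1/2}$ is an orthogonal projector,

$$0\le R_i\le T_i^{-1}\le\kappa^4I.\tag{3.2}$$

Write $\|Y\|_i=\|T_i^{1/2}YT_i^{-1/2}\|$. This norm differs from $\|Y\|$ by a factor of at most $\kappa^4$. As $\Pi_i$ commutes with $T_i$,

$$\|M_i\Delta_i\|_i\le\|T_i^{1/2}R_iT_i^{1/2}\|\,\max|1-e^{w_{i+1}-w_i}|\le e^{1/3}-1<\tfrac25.\tag{3.3}$$

Thus $F_i$ exists. Taking $m=i+1$ in (3.1) gives

$$\Pi_iR_{i+1}=F_i\Pi_iR_i,\qquad\Pi_iR_{i+1}\Pi_i=F_iM_i.\tag{3.4}$$

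Consider (2.8) without tildes. By (3.4), $v_i=\Pi_iR_ic$. Put $y=R_Jc$. The vector $(T_i-T_J)y=\sum_{m\ge i}\Delta_my$ lies in the range of $\Pi_i$, so (3.1) with $m=J$ yields

$$\Pi_iy=v_i+M_i(T_{i+1}-T_J)y+M_i\Delta_i\Pi_iy.$$

Backward induction gives $y_i=\Pi_iy$ and $s_i=(T_i-T_J)y$. The exact cycle therefore returns $R_Jc$.

*The discarded entries.* For large $c_d$ we have $r\ge d$ and $\epsilon_0\le1$. Replace $w_i$ by the polynomial of Lemma 3.3. By the resolvent identity, this changes $R_i$ by at most $\kappa^{O(1)}\epsilon_0$. Lemma 3.2, with $V=2U$ and $D=8r\ell$, now gives

$$|R_i(x,x')|\le(N\kappa)^{O(1)}2^{-r}\qquad\text{for }|x-x'|\ge64Ur^2\ell.$$

The entries of $G_Q$ have modulus at most $1$. By (2.3), they have modulus at most $2^{-r}$ at distances of at least $2r\ell$. Since $\varrho\ge64Ur^2\ell+4r\ell$, every term of the matrix product (2.7) contains a small factor when $|x-x'|\ge\varrho$. Hence

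$$|Z_{QQ'}(x,x')|\le(N\kappa)^{O(1)}2^{-r}\qquad\text{for }|x-x'|\ge\varrho.\tag{3.5}$$

*Propagation of errors.* Put $\delta_i=\|\tilde M_i-M_i\|$, so that $\delta_0=0$. If $\delta_i\le\kappa^{-4}/4$, the argument for (3.3) gives $\|\tilde M_i\Delta_i\|_i\le1/2$. Comparing Neumann series, we obtain

$$\|\tilde F_i-F_i\|_i\le2^{1-r}+2\kappa^4\delta_i.\tag{3.6}$$

Suppose that the set-up at stage $i+1$ used the exact product $F_iM_i$. By (2.5) and (3.4), step (ii) would then give $V_Q^*G_Qp=Z_{QQ'}1_{\mathcal K}$. Each retained entry would equal its true value plus at most $N$ terms bounded by (3.5).

All matrices involved, including the block matrix $(Z_{QQ'})$, have order at most $2^dN$. Passing between entrywise and norm bounds thus costs a factor $N^{O(1)}$. With (3.2) and (3.6), this proves

$$\delta_{i+1}\le(N\kappa)^{O(1)}(\delta_i+2^{-r}).$$

By induction $\delta_i\le(N\kappa)^{O(J)}2^{-r}$, and for large $c_d$ the condition $\delta_i\le\kappa^{-4}/4$ holds throughout.

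The cycle consists of $O(J)$ additions and applications of operators of norm $\kappa^{O(1)}$. Therefore

$$\|\tilde R-R_J\|\le(N\kappa)^{O(J)}2^{-r}\le\frac1{30\kappa^3}\tag{3.7}$$

when $c_d$ is large enough.

*Convergence.* Lemma 3.3 gives $\frac12H\le H_J\le2H$, so $\|I-\frac45H_J^{-1}H\|_H\le3/5$. Since $\kappa^{-1}I\le H\le2\kappa^3I$, the error (3.7) adds at most $1/15$. Hence $\|I-\Phi H\|_H\le2/3$.

The residual of $x^{(k)}$ has first block $H(y-y^{(k)})$, where $y$ now denotes the solution of (1.1), and its second block is zero. The bounds $\operatorname{cond}(H)\le2\kappa^4$ and $\|f-EC^{-1}g\|\le\sqrt2\kappa^2\|b\|$ complete (a). Part (b) follows because the preconditioned matrix equals

$$\begin{pmatrix}\Phi H&O\\C^{-1}E^*(\Phi H-I)&I\end{pmatrix}.$$

*Cost.* Both $J$ and $r$ are polylogarithmic in $N\kappa$. All symbols and index sets can be found in $\tilde O(N)$ operations, and $\tilde M_0$ can be applied at the same cost.

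At a stage of level $j$ we have $|\mathcal Q_i|=O(J^d\nu_j)=\tilde O(\nu_j)$. Store vectors in the range of $\Pi_i$ by their $\tilde O(h^d\nu_j)$ Fourier coefficients. All multiplications by symbols, and all the transforms $V_Q$ and $V_Q^*$, then cost $\tilde O(h^d\nu_j)$ per vector.

Group the entries of $\tilde Z$ by the pair $(x,x')$. This gives $\tilde O(h^d)$ nonzero dense blocks of order $\tilde O(\nu_j)$. Applying $\tilde M_i$ or $\tilde F_i$ therefore costs $\tilde O(h^d\nu_j^2)$ for one vector, and $\tilde O(h^d\nu_j^\omega)$ for a batch of $\tilde O(\nu_j)$ vectors.

The next stage has $O((Ur^2)^d)$ residue classes. Since $\nu_{j+1}\le2^d\nu_j$, all its probes form one such batch. Summing over the stages proves (c). □

## 4. Results for particular blurs

In this section $C=\beta I$, and $K$ is periodic convolution with a point spread function $\varphi\in\ell^1(\mathbb Z^d)$. Its symbol consists of the grid values of

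$$\hat\varphi(\xi)=\sum_x\varphi(x)e^{-\mathrm i\xi\cdot x},\qquad\xi\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d.$$

Distances on $\mathbb T^d$ are Euclidean. We continue to assume (1.2).

**COROLLARY 4.1** Let $\Lambda\ge1$ and $m\ge0$. Let $\mathcal Z\subset\mathbb T^d$ be a nonempty closed set that can be covered by $\Lambda\ell^m$ balls of radius $1/\ell$ for each $\ell\ge1$. Suppose that, outside $\mathcal Z$, the function $\hat\varphi$ is continuously differentiable and satisfies

$$\operatorname{dist}(\xi,\mathcal Z)\,\|\nabla\hat\varphi(\xi)\|\le\Lambda\big(|\hat\varphi(\xi)|+\kappa^{-1}\big).\tag{4.1}$$

Then, for all $B$ and $X$, the MRS set-up costs $\Lambda^{O(1)}\tilde O(N+n^{m\omega})$ and each step costs $\Lambda^{O(1)}\tilde O(N+n^{2m})$.

*Proof.* Extend $\tau$ to $\mathbb T^d$ as $\kappa^{-1}+|\hat\varphi|^2/\beta$. Since $\beta\ge\kappa^{-1}$,

$$\operatorname{dist}(\xi,\mathcal Z)\,\|\nabla\log\tau\|\le\frac{2\Lambda|\hat\varphi|(|\hat\varphi|+\kappa^{-1})}{\kappa^{-2}+|\hat\varphi|^2}\le3\Lambda.$$

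At level $j$, the frequencies of $3Q$ lie in a solid cube of diameter $O(1/\ell_j)$ in $\mathbb T^d$. For $j\ge1$, a rough cube must therefore lie within $O(\Lambda/\ell_j)$ of $\mathcal Z$. The covering assumption gives $\nu_j=O(\Lambda^{d+1}\ell_j^m)$, and this bound also holds for $j=0$. Insert it in (2.2), using $h_j^d\ell_j^{m\gamma}\le\max(n^d,n^{m\gamma})$. □

**EXAMPLE 4.2 (Gaussians and their scale mixtures).** Let $\varphi_\mu(x)$ be proportional to $\exp(-\|x\|^2/(2\mu^2))$ on $\mathbb Z^d$, with sum one. Let $\varphi=\int\varphi_\mu\,\mathrm d\chi(\mu)$ for a probability measure $\chi$ on $(0,\infty)$. This class contains the Gaussian, exponential and summable Moffat blurs of every width. *The set-up and each step cost $\tilde O(N)$, uniformly in $\chi$.*

To prove this, put

$$\Theta_\mu(\xi)=\sum_{k\in\mathbb Z^d}e^{-a_k},\qquad a_k=\tfrac12\mu^2\|\xi+2\pi k\|^2.$$

Poisson summation gives

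$$\Theta_\mu(\xi)=(2\pi\mu^2)^{-d/2}\sum_xe^{-\|x\|^2/(2\mu^2)}e^{-\mathrm i\xi\cdot x}.$$

It follows that $\hat\varphi_\mu=\Theta_\mu/\Theta_\mu(0)$ and $\Theta_{\mu/\sqrt2}(\xi)\le2^{d/2}\Theta_\mu(0)$.

For $\xi\in[-\pi,\pi]^d$ we have $\|\xi\|\le\|\xi+2\pi k\|$, so $\|\xi\|\,\|\nabla\Theta_\mu\|\le2\sum_ka_ke^{-a_k}$. Considering separately $a\le4\log\kappa$ and $a>4\log\kappa$, and using $a\le4e^{a/4}$, we find

$$ae^{-a}\le4(\log\kappa)e^{-a}+4\kappa^{-1}e^{-a/2}.$$

Therefore

$$\|\xi\|\,\|\nabla\hat\varphi_\mu(\xi)\|\le8(\log\kappa)\,\hat\varphi_\mu(\xi)+2^{3+d/2}\kappa^{-1}.$$

As $0<\hat\varphi_\mu\le1$, this bound justifies differentiation under the integral away from $0$, and it is preserved by averaging over $\mu$. Thus (4.1) holds with $\mathcal Z=\{0\}$, $m=0$ and $\Lambda=O(\log\kappa)$.

**EXAMPLE 4.3 (generic stencils).** Let $d\le3$, and fix a finite set $F\subset\mathbb Z^d$ containing $0,e_1,\dots,e_d$. *For Lebesgue-almost every $\varphi\in\mathbb R^F$, the set-up and each step cost $\tilde O(N)$, with a constant depending on $\varphi$.*

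For almost every $\varphi$, the symbol is nonzero at the points of $\{0,\pi\}^d$. At any other $\xi$, the numbers $1$ and $e^{-\mathrm i\xi_l}$ span $\mathbb C$ over $\mathbb R$ for some $l$. Hence $(\varphi,\xi)\mapsto\hat\varphi(\xi)$ is a submersion there. By the parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2), $0$ is a regular value of $\hat\varphi:\mathbb T^d\to\mathbb R^2$ for almost every $\varphi$.

The zero set is then empty or a compact submanifold of dimension $d-2$. Let $\mathcal Z$ be its union with $\{0\}$. Regularity and compactness give $|\hat\varphi(\xi)|\ge c_\varphi\operatorname{dist}(\xi,\mathcal Z)$ with $c_\varphi>0$. Corollary 4.1 applies with $m=\max(d-2,0)$ and with $\Lambda$ depending only on $\varphi$. Finally, $3m\le d$.

We now turn to zero surfaces. Let $d=3$ and $\varphi=\frac181_{\{0,1\}^3}$, so that $|\hat\varphi(\xi)|=\prod_l|\cos(\xi_l/2)|$. Condition (4.1) holds with constant $\Lambda$ and $m=2$, the set $\mathcal Z$ being the union of the three planes $\xi_l=\pi$. Corollary 4.1 gives the cost $\tilde O(N^{2\omega/3})$. The next theorem shows what a nearly linear bound would imply.

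**THEOREM 4.4** Let $d=3$, $\varphi=\frac181_{\{0,1\}^3}$ and $X=\Gamma$. Suppose that an algorithm solves (1.1) to relative residual $\varepsilon$ in $N^\gamma\operatorname{polylog}(N\kappa/\varepsilon)$ operations, where $\gamma\ge1$, whenever $C=\beta I$ and $B$ has at most two distinct diagonal entries.

Fix $c_0>0$. Let $G$ be a nonsingular integer matrix with at most $s$ nonzeros, such that $\max|G_{ij}|\le s^{c_0}$ and $\|G^{-1}\|\le s^{c_0}$. Then $Gx=c$ can be solved to relative error $\varepsilon$ in $s^{3\gamma/2}\operatorname{polylog}(s/\varepsilon)$ operations.

*Proof.* We rewrite $Gx=c$ using short equations and encode these as interpolation conditions on $\operatorname{null}(K^*)$. Implicit constants may depend on $c_0$.

*Short equations.* Compute $Gx$ by a program whose operations are copying, negation and addition of two distinct earlier values. Form each $|G_{ij}|x_j$ by binary doubling and adding, correct its sign, and sum along the rows. By inserting copies, arrange that each value is used at most twice. The program has $t=O(s\log s)$ values, including its inputs, and each lies on a path from an input to an output.

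Regard the values as unknowns. Impose the defining equation of each operation, and require the outputs to equal $c$. Each equation has at most three terms, with coefficients $\pm1$, and each unknown occurs in at most three equations.

Input $j$ is joined to output $i$ by exactly $|G_{ij}|$ paths. Any two values are therefore joined by at most $s^{c_0}$ paths, so unit errors in the operations change each value by at most $ts^{c_0}$. Together with the bound on $G^{-1}$, this gives the following property.

(S) If all left-hand sides have modulus $O(1)$, then all unknowns have modulus at most $s^{O(1)}$.

*Placement.* Put $q=\lceil\sqrt t\rceil$. Colour the unknowns greedily with seven colours, so that unknowns in a common equation have different colours. Place the colour classes in seven disjoint $q\times q$ diagonal blocks of an array with indices $1,\dots,7q$. Each unknown now has its own cell $(i,j)$, and the cells of any equation have distinct rows and distinct columns.

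An equation shares a row or column with at most $18q$ others. Greedily assign the equations to layers $k\in\{1,\dots,18q+1\}$, so that equations in one layer share no row or column.

View rows and columns as the vertices of a complete bipartite graph, with cells as edges. For each equation, construct an oriented cycle through its cells. A cell is traversed from row to column if its coefficient is $+1$, and in the opposite direction otherwise. Join consecutive cells by a path through one or two auxiliary vertices with indices greater than $7q$, using at most one new row and one new column.

A layer has at most $7q$ equations. Its cycles can thus be made vertex-disjoint using indices up to $28q$. Let $n$ be the least power of two exceeding $28q$. Then $N=O(t^{3/2})$, and the construction takes $O(N)$ operations.

*Interpolation conditions.* Write $y(i,j,k)=(-1)^{i+j+k}Y(i,j,k)$. From the zeros of $\hat\varphi$, the vector $y$ lies in $\mathcal N=\operatorname{null}(K^*)$ exactly when $Y$ is a sum of three functions, each independent of one coordinate. For such $Y$,

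$$\begin{aligned}Y(i,j,k)={}&Y(i,j,0)+Y(i,0,k)+Y(0,j,k)\\&-Y(i,0,0)-Y(0,j,0)-Y(0,0,k)+Y(0,0,0).\end{aligned}\tag{4.2}$$

Interpret $Y(i,j,0)$ as the value of a cell. Interpret $Y(i,0,k)$ and $Y(0,j,k)$ as the values of row $i$ and column $j$ in layer $k\ge1$. Let $\mathcal P\subset\Gamma$ consist of:

1. the three coordinate axes;
2. the points $(i,j,0)$ whose cells contain no unknown;
3. the points $(i,j,k)$ for which $(i,j)$ is an edge of a cycle in layer $k$;
4. for each $k\ge1$, the points representing the vertices on no cycle of that layer, together with one vertex of each cycle.

Prescribe $Y=0$ on $\mathcal P$, except at one positively oriented edge in the cycle of each output equation, where we prescribe its right-hand side. Let $f$ contain the corresponding values of $y$, and let it vanish outside $\mathcal P$.

Sum (4.2) around a cycle, with signs given by the orientation. The vertex values cancel. If conditions 1 and 2 hold, what remains is the left-hand side of that cycle's equation.

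Now insert the solution of the short equations in the cells, and determine the vertex values successively around each cycle from its prescribed vertex. The condition on the last edge holds because the equation does. We obtain $y^\circ\in\mathcal N$ that equals $f$ on $\mathcal P$ and contains $x$, up to known signs.

Next, suppose that $y\in\mathcal N$ has modulus at most $1$ on $\mathcal P$. The same cycle sums show that all left-hand sides are $O(1)$. Property (S) bounds the cell values. The cycles have bounded length, so this bounds the vertex values, and (4.2) bounds all remaining entries. Hence

$$\|y\|\le s^{O(1)}\|y|_{\mathcal P}\|\qquad(y\in\mathcal N).\tag{4.3}$$

*The saddle-point problem.* For $0<\delta\le1/2$, take

$$B=\delta I+\operatorname{diag}(1_{\mathcal P}),\qquad C=\delta I,\qquad g=0.$$

Then (1.2) holds with $\kappa=1/\delta$. The first block $y$ of the solution minimizes

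$$\|(y-f)|_{\mathcal P}\|^2+\delta\|y\|^2+\delta^{-1}\|K^*y\|^2.$$

Comparison with $y^\circ$ shows that $e=y-y^\circ$ satisfies

$$\|e|_{\mathcal P}\|\le\sqrt\delta\,\|y^\circ\|,\qquad\|K^*e\|\le\delta\|y^\circ\|.$$

The nonzero singular values of $K$ are at least $\sin^3(\pi/n)\ge n^{-3}$. The component of $e$ orthogonal to $\mathcal N$ therefore has norm at most $n^3\delta\|y^\circ\|$. Applying (4.3) to the other component, and to $y^\circ$, gives

$$\|e\|\le s^{O(1)}\sqrt\delta\,\|c\|\le s^{O(1)}\sqrt\delta\,\|x\|.$$

Choose $\delta=\varepsilon^2s^{-c_1}$ with $c_1$ sufficiently large. The Hermitian part of $A$ is at least $\delta I$, so $\|A^{-1}\|\le1/\delta$. One call to the assumed algorithm with relative residual $\delta^2$ therefore determines $x$ to relative error $\varepsilon$. Since $N=O((s\log s)^{3/2})$, the cost is as stated. □

In exact arithmetic, conjugate gradients on the normal equations solves $Gx=c$ in $O(s^2)$ operations, and we know of no smaller exponent for this class. Any $\gamma<4/3$ in Theorem 4.4 would provide one. Our upper exponent $2\omega/3$ for this blur tends to $4/3$ as $\omega$ tends to $2$.

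## 5. Concluding remarks

For convolution problems with periodic or free boundaries, the spatial arrangement of the weights plays no part in the cost bound of Theorem 3.1. Their range enters only through $\kappa$. What remains is the oscillation of the logarithm of the regularized symbol. This yields nearly linear complexity for Gaussian scale mixtures in every fixed dimension, and for generic stencils in dimensions up to three. In three dimensions, under (4.1), curves of zeros permit nearly linear complexity, while three planes of zeros already encode general sparse systems of size about $N^{2/3}$.

Three questions remain open. Symmetric two-dimensional stencils can vanish on curves; under (4.1) our method then has nearly linear steps, but its set-up bound is $\tilde O(N^{\omega/2})$. Zero boundary conditions are outside the present analysis. Finally, a practical version would need much smaller logarithmic factors and a rounding-error analysis.
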